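# Thinned elemental estimators for the Generalized Pareto tail: a square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

McRobie's elementals span the exactly unbiased estimators of the GPD tail parameter $\xi$ that are fixed linear combinations of log-spacings. This paper determines how few order statistics such an estimator can use. If only every $g$th order statistic is kept, an unbiased combination exists if and only if at least $g+2$ are kept, and an explicit basis is given. For any sample size $N$ and any $m$ ranks, the variance is at least $\xi^2/(2m^2)$, and the order $m^{-2}$ is attained. For $\xi\ne0$, about $\sqrt N$ order statistics are therefore necessary and sufficient for a variance of order $1/N$. If $g^2/N$ has a limit below one, and the weights vanish near the top row and the diagonal of the log-spacing matrix, the least variance at each $\xi$ is asymptotically the information bound for $N-g^2$ observations. All results concern the pure GPD family.

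## 1 Introduction

The Generalized Pareto Distribution (GPD), with distribution function $1-(1+\xi(x-\mu)/\sigma)^{-1/\xi}$, is the standard model for exceedances of a high threshold. Let $X_1>\dots>X_N$ be an ordered sample from it. A *log-spacing estimator* of the tail parameter is a statistic

$$\hat\xi=\sum_{i<j}a_{ij}\log(X_i-X_j),\qquad \sum_{i<j}a_{ij}=0, \tag{1}$$

with non-random weights. It is *unbiased* if its mean $\langle\hat\xi\rangle$ equals $\xi$ for all $\mu,\sigma,\xi$. McRobie (2013) showed that the unbiased estimators of this form are exactly the unit-sum combinations of the elementals

$$\hat\xi_{IJ}=(J-1)\log(X_I-X_{J-1})-(J-1-I)\log(X_I-X_J)-I\log(X_{I+1}-X_J),\qquad J\ge I+2. \tag{2}$$

Every elemental relies on neighbouring order statistics. The estimator of Pickands (1975) obtains a variance of order $1/N$ from just three widely separated ones, but it is biased. This paper asks how far exact unbiasedness can be combined with that economy. The question arises whenever a sample is available only as a table of quantiles.

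Call (1) *$g$-thinned* if it uses only $X_g,X_{2g},\dots,X_{mg}$, where $m=\lfloor N/g\rfloor$. There are three results.

1. An unbiased $g$-thinned estimator exists if and only if $m\ge g+2$ (Proposition 1).
2. An unbiased estimator (1) that uses $m$ order statistics, of whatever ranks, has variance at least $\xi^2/(2m^2)$ (Proposition 2).
3. For $g^2/N\to\beta<1$, and weights kept away from the top row and the diagonal, thinning costs asymptotically $g^2$ observations (Proposition 3).

The construction behind the third result shows that the order in the second cannot be improved for $\xi\neq0$.

## 2 Other estimators

Mixtures of Pickands estimators were studied by Drees (1995). Segers (2005) optimised a general family of log-spacing estimators, reaching the variance $(1+\xi)^2/N$ that maximum likelihood has for $\xi>-1/2$ (Smith, 1987). These are asymptotic results and do not require exact unbiasedness.

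The closest later work is that of Oorschot, Segers and Zhou (2023). Their extreme U-Pickands estimator is exactly unbiased for the GPD and asymptotically normal. Its kernel is $\hat\xi_{13}$, and with blocks of size three it coincides with McRobie's linearly-rising combination. It uses an unbroken run of upper order statistics. No earlier treatment of exact unbiasedness from selected ranks in this model is known to the author.

Several tools come from elsewhere.

- Products over roots of unity such as (5) were used by D'Angelo and Lichtblau (1992) to construct invariant maps between spheres. Up to signs, (5) is also the characteristic polynomial of the honeycomb dimer model (Kenyon and Okounkov, 2006).
- Lemma 3 is a variant of the degree bounds of D'Angelo, Kos and Riehl (2003) and Lebl and Peters (2011).
- The form of the score in Lemma 2 is that of Efron and Johnstone (1990).
- The smooth cut-off in Appendix 4 follows Ingham (1934). Its use is modelled on the flatness method for controlling the heat equation (Laroche, Martin and Rouchon, 2000).

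## 3 Thinned elementals

It is convenient to store the weights of (1) in the polynomial

$$F(x,y)=\sum_{i<j}a_{ij}\,\frac{x^iy^{j-i}}{B(i,j-i)}, \tag{3}$$

where $B$ is the beta function. The polynomial of the elemental $\hat\xi_{IJ}$ is

$$\frac{J-1}{B(I,J-1-I)}\;x^Iy^{J-1-I}(1-x-y).$$

McRobie's results then say that $\hat\xi$ is unbiased if and only if $1-x-y$ divides $F$ and

$$\iint_{x,y>0,\;x+y<1}\frac{F(x,y)}{xy(1-x-y)}\,dx\,dy=1. \tag{4}$$

A short proof is included in Appendix 1.

An estimator is $g$-thinned when $F$ is a polynomial in $x^g$ and $y^g$. The role of $1-x-y$ then passes to

$$R(x,y)=\prod_{\omega^g=1}\ \prod_{\omega'^g=1}(1-\omega x-\omega'y), \tag{5}$$

which is a real polynomial in $x^g,y^g$ of total degree $g^2$. For integers $p,q\ge1$ with $p+q\le m-g$, define a *thinned elemental* to be the estimator whose polynomial is $x^{gp}y^{gq}R$, scaled to satisfy (4). For $g=1$ these are McRobie's elementals.

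### An example

For $g=2$ we have $R=1-2x^2-2y^2+x^4-2x^2y^2+y^4$. Taking $p=q=1$ gives

$$\hat\xi=\frac{12}{163}\,\log\frac{(X_2-X_4)^{35}\,(X_2-X_8)^{5}\,(X_6-X_8)^{5}}{(X_2-X_6)^{21}\,(X_4-X_6)^{21}\,(X_4-X_8)^{3}} .$$

This is unbiased for all $\xi$ and all $N\ge8$, although no two of its ranks are adjacent.

## 4 Completeness

**Proposition 1.** *An unbiased $g$-thinned log-spacing estimator exists if and only if $m\ge g+2$. In that case the $(m-g)(m-g-1)/2$ thinned elementals are linearly independent, and their unit-sum combinations are exactly the unbiased $g$-thinned log-spacing estimators.*

The proof is in Appendix 1. As an illustration, the hundred order statistics $X_g,\dots,X_{100g}$ of a sample of size $N=100g$ support an unbiased combination precisely when $N\le9800$.

## 5 Arbitrary ranks

Irregular ranks can evade the condition $m\ge g+2$, but they cannot evade the following bound.

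**Proposition 2.** *Let $\hat\xi$ be an unbiased log-spacing estimator with $K$ non-zero weights. For every $N$ and every $\xi$,*

$$\operatorname{Var}_\xi\hat\xi\ \ge\ \frac{\xi^2}{4K-10}.$$

*At $\xi=0$ the variance is at least $1/\{4(4K-10)(2+\log^2N)\}$.*

An estimator using $m$ order statistics has $K\le m(m-1)/2$, so its variance is at least $\xi^2/(2m^2)$. A variance of order $1/N$ at even one $\xi\ne0$ thus requires at least order $N$ log-spacings and order $\sqrt N$ order statistics.

The proof, in Appendix 2, rests on two facts. First, each elemental remains unbiased after conditioning on all but two of the independent exponential variables that generate the sample. Second, however much cancellation occurs among the elementals, a combination with $K$ surviving log-spacings involves at most $4K-10$ of these distinguished variables.

## 6 Efficiency and optimality

Put

$$V(\xi)=\begin{cases}(1+\xi)^2,&\xi\ge-1/2,\\ \xi^2,&\xi\le-1/2.\end{cases}$$

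Every unbiased log-spacing estimator has variance at least $V(\xi)/(N-1)$, by Lemma 2 below.

A sequence of $g$-thinned estimators is called *interior* if the least value of $\min(i,j-i)/g$ over its non-zero weights tends to infinity, however slowly. The weights then vanish near the top row and the diagonal of the matrix $(a_{ij})$. This is a restriction of the kind that McRobie describes in connection with Segers's consistency theorem.

**Proposition 3.** *Consider any sequence of pairs $(N,g)$ with $N\to\infty$ and $g^2/N\to\beta\in[0,1)$.*

*(a) Every interior sequence of unbiased $g$-thinned log-spacing estimators satisfies, for every $\xi$,*

$$\liminf\,(N-g^2)\operatorname{Var}_\xi\hat\xi\ \ge\ V(\xi).$$

*If $\beta=0$, the sequence need not be interior.*

*(b) For every $\xi_0$ and $\varepsilon>0$ there is an interior sequence of unbiased $g$-thinned log-spacing estimators with*

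$$\limsup\,(N-g^2)\operatorname{Var}_{\xi_0}\hat\xi\ \le\ V(\xi_0)+\varepsilon .$$

*The same sequence satisfies $\operatorname{Var}_\xi\hat\xi\le C(1+\xi^2)/N$ for all $\xi$, with $C$ independent of $\xi$ and $N$.*

Part (a) is proved in Appendix 3. The factor $R$ forces the weights on nearly all of the last $g^2$ ranks to be exponentially small, so those observations go unused.

Part (b) is proved in Appendix 4. It starts from a Pickands-type difference of two log-spacings. The second log-spacing is replaced by a signed average over retained ranks, chosen to make $F$ divisible by $R$. The main task is to keep the absolute sum of these weights bounded.

The loss is caused by exact unbiasedness. If bias is allowed, then for any $g=o(N)$ a fixed number of the retained order statistics gives mean square error at most $(V(\xi_0)+\varepsilon)/N$ at $\xi_0$, for large $N$. This is also shown in Appendix 4.

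With a budget of $m$ equally spaced ranks, the effective sample size $g(m-g)$ is greatest near $g=m/2$. Taking $g=\lfloor m/2\rfloor$ and $N=gm$ in (b), and using Proposition 2, gives the following.

**Corollary.** *Let $v_m(\xi)$ be the infimum of the variance at $\xi$ over all sample sizes and all unbiased log-spacing estimators using at most $m$ order statistics. For fixed $\xi$, as $m\to\infty$,*

$$\frac{\xi^2}{2m^2}\ \le\ v_m(\xi)\ \le\ \frac{(4+o(1))\,V(\xi)}{m^2}.$$

### 6.1 Questions left open

The constant in the Corollary is not determined, and at $\xi=0$ neither is the order. It is not shown that Proposition 3(a) holds without the interior condition when $\beta>0$. Estimators that are nonlinear in the log-spacings, including those with data-dependent weights, are not covered by the lower bounds.

## 7 Summary

Elementals have been constructed for samples in which only every $g$th order statistic is kept. They exist exactly when at least $g+2$ are kept, and they span the unbiased log-spacing estimators on those ranks. For $\xi\ne0$, the least variance of an unbiased log-spacing estimator based on $m$ order statistics has order $m^{-2}$. Among interior estimators, the best asymptotic efficiency that survives thinning is $1-\beta$, where $\beta=\lim g^2/N<1$.

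## Appendix 1: Unbiasedness, completeness and the information bound

Throughout the appendices, $C$ and $c$ are positive constants independent of $N$, and formulae at $\xi=0$ are read as limits.

By Rényi's representation,

$$X_i=\mu+\sigma\,\frac{e^{\xi S_i}-1}{\xi},\qquad S_i=\sum_{l=i}^N\frac{E_l}{l},$$

with $E_1,\dots,E_N$ independent standard exponentials. Put $D_{ij}=S_i-S_j$. Then $e^{-D_{ij}}$ has the Beta$(i,j-i)$ distribution, and $\langle S_j\rangle=\psi(N+1)-\psi(j)$, where $\psi$ is the digamma function. Moreover

$$\log(X_i-X_j)=\log\sigma+\xi S_j+h(D_{ij}),\qquad h(d)=\log\frac{e^{\xi d}-1}{\xi}. \tag{6}$$

Write $\kappa(d)=h'(d)=\xi/(1-e^{-\xi d})$. Since $-h''(d)=\xi^2/\{4\sinh^2(\xi d/2)\}$, we have

$$0<\kappa(d)\le|\xi|+\frac1d,\qquad \frac{e^{-|\xi|d}}{d^2}\le-h''(d)\le\frac1{d^2}. \tag{7}$$

**Lemma 1** (McRobie's results, restated). *Let $\nu=-\sum a_{ij}\psi(j)$. If $1-x-y$ divides $F$, then $\sum a_{ij}\langle f(D_{ij})\rangle=0$ whenever the means exist, $\langle\hat\xi\rangle=\nu\xi$, and $\nu$ equals the integral in (4). The estimator is unbiased if and only if $1-x-y$ divides $F$ and $\nu=1$.*

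*Proof.* The weighted sum of the densities of the $e^{-D_{ij}}$ is the polynomial

$$b(\phi)=\frac{F(\phi,1-\phi)}{\phi(1-\phi)}.$$

It vanishes exactly when $1-x-y$ divides $F$. In that case the first claim follows, and (6) gives the mean. The quotient $F/(1-x-y)$ is then divisible by $xy$, so $\hat\xi$ is a linear combination of elementals. For each elemental, both $\nu$ and the integral in (4) equal one.

Conversely, let $\hat\xi$ be unbiased. At $\xi=-\gamma<0$ its mean is

$$-\gamma\nu+\int_0^1\log(1-\phi^\gamma)\,b(\phi)\,d\phi .$$

The integral tends to zero as $\gamma\to\infty$. Hence $\nu=1$, and the integral is zero for all $\gamma$. It equals $-\sum_{k\ge1}\tilde b(k\gamma)/k$, where $\tilde b(s)=\int_0^1\phi^sb(\phi)\,d\phi$. If $b\ne0$, then $\tilde b$ is a non-zero rational function and has one sign for large $s$. This is a contradiction. ∎

*Proof of Proposition 1.* The polynomial $F$ of a thinned estimator is unchanged when $x$ and $y$ are multiplied by $g$th roots of unity. If $1-x-y$ divides it, then so do all $g^2$ pairwise non-proportional factors in (5). Hence $R$ divides $F$.

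The quotient has the same invariance, is divisible by $xy$, and has degree at most $gm-g^2$. It is therefore a combination of the monomials $x^{gp}y^{gq}$ with $p,q\ge1$ and $p+q\le m-g$. Such monomials exist exactly when $m\ge g+2$.

On the open triangle in (4), the real polynomial $R$ has no zero, and it equals one at the origin. So it is positive there, and each $x^{gp}y^{gq}R$ can be scaled to satisfy (4). Lemma 1 completes the proof. ∎

The lower bounds use the solutions $z$ of

$$z'+\xi z=1\ \text{ on }[0,\infty),\qquad \|z\|^2:=\int_0^\infty z(s)^2e^{-s}\,ds<\infty. \tag{8}$$

For $\xi\ne0$ these have the form $(1-Ae^{-\xi s})/\xi$. If $\xi\le-1/2$, then $A$ must be zero. Otherwise the norm is least for $A=(1+2\xi)/(1+\xi)$. For $\xi=0$ the norm is least for $z=s-1$. In every case

$$\min\|z\|^2=1/V(\xi). \tag{9}$$

Each solution satisfies $z(r+d)=e^{-\xi d}z(r)+1/\kappa(d)$, which is equivalent to

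$$\xi z(r)+\kappa(d)\{z(r+d)-z(r)\}=1. \tag{10}$$

With $Z(s)=\int_0^sz$, the explicit forms also give $|\kappa(d)Z(d)|\le C(1+d)$.

**Lemma 2.** *Let $z$ satisfy (8) and let $2\le M\le N$. Put $Y_l=S_l-S_M$ and*

$$W=\sum_{l<M}\{Z(Y_l)-z(Y_l)\}.$$

*Then $\langle W\rangle=0$ and $\operatorname{Var}W=(M-1)\|z\|^2$. For $i<j\le M$,*

$$\operatorname{Cov}\big(\log(X_i-X_j),W\big)=\psi(M)-\psi(j)+\langle\kappa(D_{ij})Z(D_{ij})\rangle. \tag{11}$$

*In particular, for $M=N$ every unbiased log-spacing estimator has $\operatorname{Cov}(\hat\xi,W)=1$, and so $\operatorname{Var}\hat\xi\ge V(\xi)/(N-1)$.*

*Proof.* The variables $Y_1,\dots,Y_{M-1}$ are the order statistics of $M-1$ standard exponentials, independent of $S_M$. For a standard exponential $Y$, integration by parts gives

$$\langle f(Y)\{Z(Y)-z(Y)\}\rangle=\langle f'(Y)Z(Y)\rangle .$$

Taking $f=1$ and $f=Z$ gives the mean and variance of $W$.

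Now apply the identity in each unordered variable to $\xi Y_j+h(Y_i-Y_j)$. The covariance is the mean of

$$\xi Z(Y_j)+\kappa(D_{ij})\{Z(Y_j+D_{ij})-Z(Y_j)\}.$$

Integrating (10) in $r$ shows that this expression equals $Y_j+\kappa(D_{ij})Z(D_{ij})$, which proves (11). To justify the calculation at the singularity of $h$, first replace $h(d)$ by the Lipschitz function $h(\max(d,\eta))$, and then let $\eta\to0$ by dominated convergence.

The last statement follows from Lemma 1, the Cauchy–Schwarz inequality and (9). ∎

## Appendix 2: Proof of the lower bound for arbitrary ranks

**Lemma 3.** *Let $Q$ be a non-zero real polynomial, and suppose that $(1-x-y)Q$ has $K$ terms. Then the monomials of $Q$ have at most $2K-5$ distinct degrees in $x$, and at most $2K-5$ distinct total degrees.*

*Proof.* For a real polynomial $q(t)$, let $s(q)$ be one more than the number of sign changes in its coefficients, with $s(0)=0$. Altering one coefficient changes $s$ by at most two. If $q\ne0$, then $s((1-t)q)\ge s(q)+1$; this is the step that underlies Descartes' rule of signs.

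Consider polynomials $q_0,\dots,q_L$, of which $n$ are non-zero, including $q_0$ and $q_L$. Put $q_{-1}=q_{L+1}=0$. Let $k_l$ be the number of terms of $q_l-(1-t)q_{l-1}$, for $0\le l\le L+1$. Then $k_0\ge1$ and $s(q_0)\ge1$. Also

$$s(q_l)\ge s(q_{l-1})+\mathbf 1\{q_{l-1}\ne0\}-2k_l\quad(1\le l\le L),\qquad k_{L+1}\ge s(q_L)+1\ge2 .$$

Adding these inequalities gives

$$n\le k_{L+1}-1+2\sum_{l=1}^Lk_l\le2\sum_{l=0}^{L+1}k_l-5 .$$

For degrees in $x$, take the $q_l$ to be the coefficients of decreasing powers of $x$ in $Q$, with $t=y$. For total degrees, take the homogeneous parts of $Q$ in increasing order, with $x=1$ and $y=-t$. In both cases $\sum k_l=K$. ∎

*Proof of Proposition 2.* Write $\hat\xi$ as a unit-sum combination of elementals. Let $\Lambda$ be the set of all $I$ and all $J-1$ for which $\hat\xi_{IJ}$ has a non-zero coefficient. These are the degrees in $x$ and the total degrees occurring in $F/(1-x-y)$. Lemma 3 gives $|\Lambda|\le4K-10$.

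For a single elemental, put $U=E_I/I$, $U'=E_{J-1}/(J-1)$ and $D=S_{I+1}-S_{J-1}$. By (2) and (6),

$$\hat\xi_{IJ}=\xi E_{J-1}+(J-1)h(D+U)-(J-1-I)h(D+U+U')-I\,h(D+U').$$

The densities of these exponential variables satisfy

$$(J-1-I)f_{U+U'}=(J-1)f_U-If_{U'}.$$

The three $h$ terms therefore have total mean zero given all the $E_l$ other than $E_I$ and $E_{J-1}$. It follows that

$$\big\langle\hat\xi\;\big|\;E_l,\ l\notin\Lambda\big\rangle=\xi .$$

Take $W$ from Lemma 2 with $M=N$. The last display allows us to subtract from $W$ its conditional mean without changing its covariance with $\hat\xi$. Hence

$$1\le\operatorname{Var}\hat\xi\cdot\big\langle\operatorname{Var}(W\mid E_l,\ l\notin\Lambda)\big\rangle. \tag{12}$$

For $\xi\ne0$ choose $z=1/\xi$. Then $W=\sum_{l<N}(E_l-1)/\xi$, and the last factor in (12) is $|\Lambda|/\xi^2$. This proves the first bound.

For $\xi=0$ choose $z(s)=s$. Then

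$$W=\frac12\sum_{k,l<N}\frac{E_kE_l}{\max(k,l)}-\sum_{l<N}E_l .$$

Each $\partial W/\partial E_l$ has mean between $0$ and $\log N$, and variance at most $2$. The Poincaré inequality for independent standard exponentials states that $\operatorname{Var}f\le4\sum_l\langle(\partial_lf)^2\rangle$ (Bobkov and Ledoux, 1997). Applied conditionally, it bounds the last factor in (12) by $4|\Lambda|(2+\log^2N)$. ∎

## Appendix 3: Proof that $g^2$ observations are lost

The following notation is used here and in Appendix 4. For a polynomial $F$ in $x^g,y^g$, let $F_n$ be its homogeneous part of degree $gn$, and put $F[\zeta]=\sum_nF_n\zeta^n$. From (5),

$$R[\zeta]=\prod_k(1-\rho_k\zeta),\qquad \rho_k=(e^{2\pi\mathrm ik/g}x+y)^g, \tag{13}$$

where $k$ runs over the residues modulo $g$.

We shall evaluate these at

$$x=\phi e^{\mathrm i\theta/g},\qquad y=1-\phi,\qquad 0\le\phi\le1,\quad|\theta|\le\pi. \tag{14}$$

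Let $\theta_k\in(-\pi g,\pi g]$ be congruent to $\theta+2\pi k$ modulo $2\pi g$. The identity $|\phi e^{\mathrm it}+1-\phi|^2=1-4\phi(1-\phi)\sin^2(t/2)$ gives

$$|\rho_k|\le\exp\left\{-\frac{2\phi(1-\phi)\theta_k^2}{\pi^2g}\right\}. \tag{15}$$

At most $1+t/\pi$ of the $\theta_k$ lie in $[-t,t]$.

For $\beta=0$, Proposition 3(a) follows from Lemma 2. Suppose then that $\beta>0$, so that $g$ has order $\sqrt N$. Fix $\xi$. Passing to a subsequence, we may assume that $\operatorname{Var}\hat\xi\le1$.

**Step 1: the weights are at most $N^C$.** Put $\eta=N^{-3}$. Let $\mathcal G$ be the event that $S_1\le2\log N$ and $S_l-S_{l+1}>\eta$ for all $l<N$. It has probability at least $1/2$ for $N\ge3$.

Fix $i<j$, and consider the four values of $\hat\xi$ obtained by increasing each of $S_i$ and $S_j$ by $0$ or $\eta$. On $\mathcal G$ these shifts preserve the ordering. They change the joint density $N!\exp(-\sum S_l)$ by a factor of at most $e^{2\eta}$. Each of the four values, centred at $\xi$ and restricted to $\mathcal G$, therefore has $L^2$ norm at most $e^\eta$.

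By (6), their mixed difference is

$$a_{ij}\{2h(D_{ij})-h(D_{ij}+\eta)-h(D_{ij}-\eta)\}.$$

By (7), its modulus on $\mathcal G$ is at least $|a_{ij}|N^{-C}$. Hence $|a_{ij}|\le N^C$, uniformly in $i$ and $j$.

**Step 2: the last weights are exponentially small.** Fix $\delta\in(0,1)$ and put $M=\lceil gm-(1-\delta)g^2\rceil$. Consider a non-zero weight $a_{ij}$ with $j=gn>M$, and take $\phi=i/j$ in (14).

For any indices,

$$\frac{\phi^{i'}(1-\phi)^{j'-i'}}{B(i',j'-i')}=\frac{i'(j'-i')}{j'}\binom{j'}{i'}\phi^{i'}(1-\phi)^{j'-i'}\le N. \tag{16}$$

By Step 1, the reversed polynomial $F^*(\zeta)=\sum_{l\le m}F_l\zeta^{m-l}$ is thus bounded by $N^C$ on the unit disc. Since $R$ divides $F$, the polynomial $F^*$ is divisible by $\prod_k(\zeta-\rho_k)$.

We have $g\phi(1-\phi)\ge g\min(i,j-i)/(2N)$. This tends to infinity, because the sequence is interior and $\beta>0$. So for any fixed $\epsilon>0$ and all large $N$, (15) places at least $(1-\epsilon)g-1$ of the $\rho_k$ in the disc of radius $\epsilon$. This holds uniformly in $\theta$ and over the weights considered.

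Divide $F^*$ by the corresponding Blaschke factors $(\zeta-\rho_k)/(1-\bar\rho_k\zeta)$. The maximum principle gives

$$|F^*(\zeta)|\le N^C\big(\tfrac12+\epsilon\big)^{(1-\epsilon)g-1}\qquad\text{on }|\zeta|=\tfrac12 .$$

As $m-n\le(1-\delta)g$, Cauchy's estimate gives

$$|F_n|\le2^{(1-\delta)g}N^C\big(\tfrac12+\epsilon\big)^{(1-\epsilon)g-1}\le e^{-cg},$$

provided that $\epsilon$ is small enough in terms of $\delta$.

One Fourier coefficient of $F_n$ in $\theta$ is $a_{ij}\phi^i(1-\phi)^{j-i}/B(i,j-i)$. For $(i',j')=(i,j)$, the binomial probability in (16) is the modal one, so it is at least $1/(N+1)$. The factor in front of it is at least $1/2$. Thus

$$|a_{ij}|\le2(N+1)e^{-cg}\qquad(j>M).$$

**Step 3: the information bound.** Take $W$ from Lemma 2, with this $M$ and with the minimising $z$ in (9). For $j>M$, equation (11) need not hold. However, both its sides are at most $N^C$ in modulus; for the left side, use Cauchy–Schwarz and $|h(d)|\le|\xi|d+|\log d|$. Step 2 and Lemma 1 therefore give

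$$\operatorname{Cov}(\hat\xi,W)=\sum_{i<j\le N}a_{ij}\big\{\psi(M)-\psi(j)+\langle\kappa(D_{ij})Z(D_{ij})\rangle\big\}+o(1)=1+o(1).$$

Hence $\operatorname{Var}\hat\xi\ge(1+o(1))V(\xi)/M$. Since $M/N\to1-\beta+\delta\beta$, letting $\delta\to0$ proves Proposition 3(a). ∎

## Appendix 4: Construction of efficient thinned estimators

Associate with a set of weights the signed measure $\alpha_N=\sum a_{ij}\delta_{(i/N,\,j/N)}$. Call a sequence of such measures *tame* if the total variations are bounded and the supports lie in one compact subset of $\{0<u<v\le1\}$. A tame thinned sequence is interior, because $N/g\to\infty$.

For $0<t\le1$ define

$$f_{uv}(t)=\frac{\kappa(\log(v/u))\,\mathbf 1\{u\le t<v\}+\xi\,\mathbf 1\{t\ge v\}}{t}.$$

The map $(u,v)\mapsto f_{uv}$ is continuous into $L^2(0,1)$. For a signed measure $\alpha$, put

$$f_\alpha=\int f_{uv}\,d\alpha,\qquad \nu(\alpha)=-\int\log v\,d\alpha .$$

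**Lemma 4.** *Let $\alpha_N$ be tame, have total mass zero, and converge weakly to $\alpha$. Then $N\operatorname{Var}\hat\xi\to\int_0^1f_\alpha^2$ and $-\sum a_{ij}\psi(j)\to\nu(\alpha)$. Also $\operatorname{Var}_\xi\hat\xi\le C(1+\xi^2)/N$, with $C$ independent of $\xi$.*

*Proof.* Write $D=D_{ij}$ and $d=\log(j/i)$. By (7),

$$|h(D)-h(d)-\kappa(d)(D-d)|\le\frac Dd-1-\log\frac Dd\le\frac{(D-d)^2}{Dd}.$$

On the compact set, $\langle(D-d)^8\rangle=O(N^{-4})$. Also $\langle D^{-4}\rangle=O(1)$, since $ND\ge E_i+\dots+E_{j-1}$. So (6) gives

$$\log(X_i-X_j)=\text{constant}+\frac1N\sum_{l=1}^Nf_{i/N,\,j/N}(l/N)\,(E_l-1)+\text{remainder},$$

where the remainder has $L^2$ norm $O(1/N)$, uniformly in $\xi$.

The functions $f_{uv}$ are bounded by $C(1+|\xi|)$, which gives the last claim. For fixed $\xi$, the covariance of two log-spacings, multiplied by $N$, converges uniformly to the continuous kernel $\int f_{uv}f_{u'v'}$. This gives the limit of the variance. The remaining limit follows from $\psi(j)=\log j+O(1/j)$. ∎

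The next lemma is a finite version of the optimisation in Segers (2005), proved here in the form needed.

**Lemma 5.** *Fix $\xi$ and $v_0\in(0,1]$. Consider finite linear combinations $\alpha$ of the measures*

$$\delta_{(u,v)}-\delta_{(\lambda u,\lambda v)},\qquad 0<u<v<\lambda v<v_0. \tag{17}$$

*The infimum of $\int f_\alpha^2$ subject to $\nu(\alpha)=1$ is at most $V(\xi)/v_0$.*

*Proof.* Call the infimum $I_*$, and suppose that it is positive. Each $f_\alpha$ vanishes on $[v_0,1]$. The map $f_\alpha\mapsto\nu(\alpha)$ is a well-defined linear functional of norm $I_*^{-1/2}$ on a subspace of $L^2(0,v_0)$. Represent it by a function $z(-\log t)$ of the same norm. Put $s_0=-\log v_0$ and $Z(s)=\int_{s_0}^sz$.

Apply the functional to (17), writing $r=-\log v$ and $d=\log(v/u)$. This shows that

$$\xi Z(r)+\kappa(d)\{Z(r+d)-Z(r)\}-r$$

does not depend on $r>s_0$. Thus (10) holds for almost all $(r,d)$. Fixing suitable $r$ arbitrarily close to $s_0$, we see that $z$ agrees almost everywhere on $(s_0,\infty)$ with a solution of $z'+\xi z=1$. By (9) and a translation,

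$$\frac1{I_*}=\int_{s_0}^\infty z(s)^2e^{-s}\,ds\ge\frac{v_0}{V(\xi)} .\qquad ∎$$

It remains to reproduce each measure (17) on the retained ranks, with exact divisibility.

**Lemma 6.** *Let $g^2/N\to\beta\in[0,1)$. Let $0<u<v$ with $u/v$ irrational, and let $\lambda>1$ and $\epsilon>0$ satisfy $\lambda v+3\epsilon<1-\beta$. For all large $N$ there are $g$-thinned weights whose polynomial is divisible by $R$, and whose measures are tame and converge weakly to*

$$\delta_{(u,v)}-\langle\delta_{(Lu,\,Lv)}\rangle ,$$

*where $L$ is a random variable with values in $[\lambda,\lambda+3\epsilon/v]$.*

*Proof.* Note that $m\to\infty$, that $g/m\to\beta$, and that $g\le m$ for large $N$.

**Step 1: the weights.** Put $n_0=\lceil(\lambda-1)vm\rceil$. Let $\tau=n_0+\sum_{l\ge1}\tau_l$, where the $\tau_l$ are independent and $\tau_l$ is uniform on $\{0,\dots,\lceil\epsilon ml^{-3/2}\rceil-1\}$. Then $n_0\le\tau\le n_0+3\epsilon m$. Each $\tau_l/m$ converges in distribution and is bounded by $\epsilon l^{-3/2}$. So $\tau/m$ converges in distribution to a variable $\tau_\infty$ with values in $[(\lambda-1)v,(\lambda-1)v+3\epsilon]$.

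For complex $t\ne1$ with $|t|\le1$,

$$|\langle t^{\tau_l}\rangle|\le\min\left\{1,\frac{2l^{3/2}}{\epsilon m|1-t|}\right\}.$$

Every $l\le(\epsilon m|1-t|/2e)^{2/3}$ thus contributes a factor of at most $1/e$. The generating function $G(t)=\langle t^\tau\rangle$ therefore satisfies

$$|G(t)|\le C\exp\{-c(m|1-t|)^{2/3}\}\qquad(|t|\le1). \tag{18}$$

Expand $1/R[\zeta]=\sum_nH_n\zeta^n$. Here $H_n$ is a real homogeneous polynomial of degree $n$ in $(x^g,y^g)$. Define

$$P[\zeta]=1-R[\zeta]\Big\langle\sum_{n<\tau}H_n\zeta^n\Big\rangle=R[\zeta]\Big\langle\sum_{n\ge\tau}H_n\zeta^n\Big\rangle, \tag{19}$$

the mean being over $\tau$. This is a polynomial in $\zeta$ whose degrees lie between $n_0$ and $n_0+3\epsilon m+g$. Write

$$P=P[1]=\sum c_{pq}\,x^{gp}y^{gq}.$$

By construction, $R$ divides $1-P$.

Put $p_0=\lfloor um\rfloor$ and $q_0=\lfloor(v-u)m\rfloor$, and take

$$F=\frac{x^{gp_0}y^{gq_0}(1-P)}{B(gp_0,gq_0)} .$$

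Its degree is at most $gm$ for large $N$, because $\lambda v+3\epsilon+\beta<1$.

The corresponding estimator has weight $1$ at $(i,j)=(gp_0,\,g(p_0+q_0))$. It has weight $-b_{pq}$ at $(g(p_0+p),\,g(p_0+q_0+p+q))$, where

$$b_{pq}=c_{pq}\big\langle\Phi^{gp}(1-\Phi)^{gq}\big\rangle,\qquad\Phi\sim\text{Beta}(gp_0,gq_0). \tag{20}$$

The supports lie in a fixed compact set of the required kind.

**Step 2: a bound on the coefficients.** Let $n=p+q$. We claim that, uniformly for $\phi=p/n$ in a compact subinterval of $(0,1)$,

$$|c_{pq}|\,\phi^{gp}(1-\phi)^{gq}\le Cg^{1/2}m^{-3/2}. \tag{21}$$

Evaluate at (14). By (15), the zeros $\zeta_k=1/\rho_k$ of $R[\zeta]$ satisfy

$$|\zeta_k|\ge1+c\theta_k^2/g\ge1+c\theta_k^2/m .$$

Any $k$ with $\rho_k=0$ is omitted. For $|\zeta|=1-2/m$, Cauchy's formula turns (19) into

$$P[\zeta]=\frac1{2\pi\mathrm i}\oint_{|w|=1-1/m}G(\zeta/w)\,\frac{R[\zeta]}{R[w]}\,\frac{dw}{w-\zeta}.$$

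Let $\Delta=\min\{1,\min_k|\zeta-\zeta_k|\}$, so that $\Delta\ge2/m$. Move the contour to the boundary of the union of the discs $|w|\le1-1/m$ and $|w-\zeta|\le\Delta/2$. No singularity is crossed. On the new contour,

$$|\zeta|<|w|\le2,\qquad s:=m|w-\zeta|\ge\frac{m\Delta}2\ge1,\qquad|w-\zeta_k|\ge\frac{1+c\theta_k^2}{2m}.$$

On the arc of the second disc, the last inequality follows from $|w-\zeta_k|\ge|\zeta-\zeta_k|/2$.

When the $|\theta_k|$ are listed in increasing order from $l=0$, the $l$th is at least $\pi l$. Hence

$$\left|\frac{R[\zeta]}{R[w]}\right|\le\prod_k\left(1+\frac{|w-\zeta|}{|w-\zeta_k|}\right)\le\prod_{l\ge0}\left(1+\frac{2s}{1+cl^2}\right)\le e^{C\sqrt s}.$$

This growth is dominated by the decay in (18), so the integrand is at most $Cm\exp(-cs^{2/3})$. The part of the contour within distance $s/m$ of $\zeta$ has length at most $Cs/m$. It follows that

$$|P[\zeta]|\le C\exp\{-c(m\Delta)^{2/3}\}\le Ce^{-cm^{2/3}}+C\sum_k\exp\{-c(m|\zeta-\zeta_k|)^{2/3}\}.$$

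Now integrate around the circle $|\zeta|=1-2/m$. In each summand, use $|\zeta-\zeta_k|\ge c\theta_k^2/g$ for half of the exponent. The other half integrates to $O(1/m)$. Thus

$$\oint|P[\zeta]|\,|d\zeta|\le Ce^{-cm^{2/3}}+\frac Cm\sum_k\exp\{-c(m\theta_k^2/g)^{2/3}\}.$$

As $\theta$ runs over $[-\pi,\pi]$, the $\theta_k$ together cover $(-\pi g,\pi g]$ once. The integral of the right side over $\theta$ is therefore at most $Cm^{-1}(g/m)^{1/2}$.

Finally, extract the coefficient of $\zeta^ne^{\mathrm ip\theta}$ in $P[\zeta]$. Since $n\le m$, the factor $|\zeta|^{-n-1}$ is bounded. This proves (21).

A crude bound is also needed for the remaining $\phi=p/n\in[0,1]$. Since $|\rho_k|\le1$, the coefficients of $R[\zeta]$ have absolute sum at most $2^g$, and $|H_l|\le(l+1)^g$. The first form of (19) then gives

$$|c_{pq}|\,\phi^{gp}(1-\phi)^{gq}\le(2m+2)^g=e^{o(N)}. \tag{22}$$

**Step 3: bounded total variation.** Pinsker's inequality gives, with $\phi=p/n$,

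$$\Phi^{gp}(1-\Phi)^{gq}\le\phi^{gp}(1-\phi)^{gq}\exp\{-2g(p-n\Phi)^2/n\}. \tag{23}$$

Put $\phi_0=u/v$, and fix a small $\eta>0$. The variable $\Phi$ is an order statistic of about $vN$ uniform variables, so $\Pr(|\Phi-\phi_0|>\eta/2)\le e^{-cN}$. Also $gn\ge gn_0\ge cN$. By (20), (22) and (23),

$$\sum_{|p/n-\phi_0|>\eta}|b_{pq}|\le m^2e^{o(N)}e^{-cN}\to0. \tag{24}$$

For the other terms, (21) and (23) give

$$\sum_{|p/n-\phi_0|\le\eta}|b_{pq}|\le Cg^{1/2}m^{-3/2}\Big\langle\sum_{n\le m}\sum_pe^{-2g(p-n\Phi)^2/n}\Big\rangle\le Cg^{1/2}m^{-1/2}\big(1+\sqrt{m/g}\big)\le C .$$

The sequence is therefore tame.

**Step 4: the weak limit.** Fix $s>0$ and put $\zeta=e^{-s/m}$. By (20), the sum $\sum b_{pq}e^{-s(p+q)/m}$ is the mean of $P[\zeta]$ evaluated at $(x,y)=(\Phi,1-\Phi)$.

Consider first $(x,y)=(\phi,1-\phi)$ with $\phi$ non-random. The power sums

$$\sum_k\rho_k^n=g\sum_p\binom{gn}{gp}x^{gp}y^{g(n-p)}$$

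are non-negative. Since $1/R[\zeta]=\exp(\sum_{n\ge1}\sum_k\rho_k^n\zeta^n/n)$, so are the $H_n$. The numbers $R[\zeta]H_n\zeta^n$ are therefore the probabilities of an integer random variable $\chi$. Taking $\chi$ independent of $\tau$, equation (19) reads

$$P[\zeta]=\Pr(\chi\ge\tau)\in[0,1].$$

For $t>0$,

$$\langle e^{-t\chi/m}\rangle=\prod_k\frac{1-\rho_k\zeta}{1-\rho_k\zeta e^{-t/m}} .$$

Let $N\to\infty$ with $\phi\to\phi_0$, and index the factors by $-g/2<k\le g/2$. Since $\rho_0=1$, the factor with $k=0$ tends to $s/(s+t)$. For $k\ne0$, the reciprocal of the $k$th factor differs from one by at most

$$\frac{t\,|\rho_k|}{m\,|1-\rho_k\zeta|}\le\frac{Ctg}{mk^2}, \tag{25}$$

by (15).

If $\beta=0$, the sum of these bounds tends to zero. If $\beta>0$, then $g\to\infty$, and for each fixed $k\ne0$ we have $\rho_k\to e^{2\pi\mathrm ik\phi_0}$. This limit differs from one because $\phi_0$ is irrational. The left side of (25) then tends to zero for each $k$, and its sum does so by dominated convergence.

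In both cases $\chi/m$ converges in distribution to an exponential variable of rate $s$. Hence $P[\zeta]\to\langle e^{-s\tau_\infty}\rangle$. Since $\Phi\to\phi_0$ in probability and $0\le P[\zeta]\le1$,

$$\sum b_{pq}e^{-s(p+q)/m}\to\langle e^{-s\tau_\infty}\rangle\qquad\text{for every }s>0 .$$

These exponentials span a dense subspace of $C[0,1]$, and the total variations are bounded. So $\sum b_{pq}\delta_{(p+q)/m}$ converges weakly to the law of $\tau_\infty$. By (24), the weights concentrate on the ray $p/(p+q)=u/v$. This gives the stated limit, with $L=1+\tau_\infty/v$. ∎

*Proof of Proposition 3(b).* Apply Lemma 5 at $\xi_0$, with $v_0=1-\beta$. It gives a finite combination $\alpha$ with $\nu(\alpha)=1$ and $\int f_\alpha^2$ smaller than any prescribed number above $V(\xi_0)/(1-\beta)$. By continuity, all the ratios $u/v$ may be taken irrational.

Apply Lemma 6 to each term of $\alpha$, and form the same combination of the resulting weights. The sequence obtained is tame and $g$-thinned, and its polynomial is divisible by $R$. Call its weak limit $\alpha'$. By taking $\epsilon$ small, we can make $f_{\alpha'}$ and $\nu(\alpha')$ as close as we wish to $f_\alpha$ and $1$.

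Divide the weights by $-\sum a_{ij}\psi(j)$, which tends to $\nu(\alpha')$. The estimator is then exactly unbiased, by Lemma 1. Lemma 4 gives both variance bounds, since $(N-g^2)/N\to1-\beta$. ∎

*The comparison with biased estimators.* Let $g=o(N)$. Apply Lemma 5 with $v_0=1$, and choose $\alpha$ to have rational atoms with common denominator $A$. Let $N'$ be the largest multiple of $Ag$ not exceeding $N$. Place the weight of each atom $(u,v)$ at the retained ranks $(uN',vN')$.

The expansion in Lemma 4 shows that each log-spacing has mean

$$\log\sigma+\xi\log(N/j)+h(\log(j/i))+O(1/N).$$

The $h$ terms cancel within each pair (17), so the bias is $O(1/N)$. The mean square error at $\xi_0$ is therefore $(\int f_\alpha^2+o(1))/N$, and the number of order statistics used is fixed. This proves the claim made in Section 6.
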